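# Bandits with Knapsacks and Short Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drago, Celli and Eliáš showed that one prediction, the best fixed strategy in hindsight, improves the competitive ratio of adversarial Bandits with Knapsacks. We ask how many bits a useful prediction must have. The answer depends on the number $m$ of resources and on the per-round budget $\rho$, and does not grow with the number of actions or the horizon. Ratio $\alpha$ takes $\log(1/(\rho\alpha))+m\,2^{-\alpha}$ bits, up to constant factors in $\alpha$ and an additive constant. With $\log(1/\rho)+O_\varepsilon(m)$ bits, we recover the consistency-robustness trade-off of Drago et al. within a factor $1-\varepsilon$, under full or bandit feedback. We also prove that no prediction, of any length, improves on that trade-off. For fixed $\rho$, it follows that $o(m)$ bits are worthless and $O(m)$ bits are almost as valuable as a prediction of the whole input.

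## 1 INTRODUCTION

In *Bandits with Knapsacks* (BwK), a learner picks one of $n$ actions in each of $T$ rounds. Every action yields a reward and consumes $m$ resources, each with budget $B=\rho T$ [Badanidiyuru et al., 2018]. On adversarial inputs, sublinear regret against the best fixed strategy is impossible [Immorlica et al., 2022], but competitive ratio $1/\rho$ is achievable [Castiglioni et al., 2022].

Drago et al. [2024] give the learner a prediction of the best fixed strategy before the first round. For a trust parameter $\pi$, their algorithms earn a fraction $\pi+(1-\pi)\rho$ of the optimum if the prediction is right, and a fraction $(1-\pi)\rho$ in any case.

Such a prediction does two jobs: it identifies good actions, and it settles when each resource should be spent. A regret minimizer can do the first job unaided. This suggests the following question: *how much information does the prediction have to contain?*

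### 1.1 OUR RESULTS

An algorithm is *$\alpha$-consistent* if on every input some prediction makes it $\alpha$-competitive. It is *$\beta$-robust* if it is $\beta$-competitive under all predictions. Our upper bounds hold under both feedback models, and our lower bounds hold even under full feedback. We write $\log$ for $\log_2$.

**Theorem 1.1.** *For all $\varepsilon\in(0,1)$ and $\pi\in[0,1]$, there is an algorithm that reads a prediction of $\log(1/\rho)+O(m/\varepsilon^9)$ bits and is $((1-\varepsilon)\pi+(1-\pi)\rho)^{-1}$-consistent and $((1-\pi)\rho)^{-1}$-robust. For $m=1$, $\log(1/\rho)+O(\log(2/\varepsilon))$ bits suffice.*

Drago et al. state that their trade-off is optimal up to a constant factor for their kind of prediction. It is in fact exactly optimal for every kind.

**Theorem 1.2.** *For any set of predictions, an $\alpha$-consistent and $\beta$-robust algorithm for $n\ge\lceil1/\rho\rceil+1$ actions satisfies $\rho/\alpha+(1-\rho)/\beta\le\rho$. In particular, $1/\beta=(1-\pi)\rho$ forces $1/\alpha\le\pi+(1-\pi)\rho$.*

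Our main result covers predictions that are too short for Theorem 1.1. Let $b(\alpha)$ be the least number of bits that permits $\alpha$-consistency for every $n$.

**Theorem 1.3.** *There is an absolute constant $C$ such that, for all $m$, $\rho$ and $2\le\alpha\le1/(16\rho)$,*

$$\log\frac1{\rho\alpha}+m\,2^{-32\alpha}-C\ \le\ b(\alpha)\ \le\ \log\frac1{\rho\alpha}+Cm\,2^{-\alpha/64}+C .$$

*Moreover, for every fixed $\rho$ and every fixed $\alpha\in(1,1/\rho)$, we have $b(\alpha)=\Theta(m)$ as $m\to\infty$.*

The first term pays for naming the time at which the rewards become significant. The second pays for describing a mixture of price vectors for the resources. Our prediction mentions no action at all.

The main obstacle is that a learner's consumption can change drastically when its prices change slightly, so good prices cannot simply be rounded. We show that a good mixture can nevertheless be described with a constant number of bits per resource (Lemma 3.1). Listing the iterates of multiplicative weights would take about $\log m$ vectors of length $m$.

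**Organization.** Section 3 proves the lemma on mixtures. Section 4 builds the algorithms, and Section 5 proves the lower bounds.

### 1.2 RELATED WORK

**Bandits with Knapsacks.** Given the optimal value, Kesselheim and Singla [2020] obtain the tight ratio $O(\log m)$. Our basic learner follows their reduction from a smooth potential to scalar regret minimization, and treats the reward as a covering constraint as in Young [2001]. Theorem 1.3 attains their ratio with $\log(1/\rho)+O(1)$ bits and determines the cost of going below it. Spending plans [Stradi et al., 2025; Braverman et al., 2026] are another form of side information. They specify a target for every round and resource.

**Predictions and advice.** Our model is that of untrusted advice [Angelopoulos et al., 2020]. Predicted machine weights [Lattanzi et al., 2020] and real-valued dual prices [An et al., 2024] have been used in problems where each request is seen before acting.

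The closest bit counts also concern such problems. For bipartite matching, linearly many bits give ratio $1-\varepsilon$ [Dürr et al., 2016], while sublinearly many do not beat randomization [Mikkelsen, 2016]. See Chowdhury [2026] for AdWords. For scheduling $T$ jobs on $m$ unrelated machines, Boyar et al. [2016] use $(O(\varepsilon^{-1}\log T))^m\log T$ bits. We know of no earlier bounds of this kind for BwK.

**Techniques.** Averaging responses to prices goes back to Blackwell [1956] and Plotkin et al. [1995]. We take the moving barrier from Batson et al. [2012]. Lazy updates of barrier weights are familiar from interior-point methods [Cohen et al., 2019]. Our lower bounds build on the growing rewards of Immorlica et al. [2022] and the nested sets of Azar et al. [1995].

## 2 PRELIMINARIES

The input $\gamma=(f_t,c_t)_{t\le T}$ is fixed in advance, with $f_t:A\to[0,1]$, $c_t:A\to[0,1]^m$ and $|A|=n$. The action set contains a void action with zero reward and cost. Under full feedback the learner observes $f_t,c_t$ after acting. Under bandit feedback it observes only their values at the chosen action. Play ends once a resource exceeds $B=\rho T$, where $\rho\in(0,1)$. No resource is therefore consumed beyond $B+1$.

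We extend $f_t$ and $c_t$ linearly to strategies $\xi\in\Delta(A)$. Multiplying a strategy by a factor in $[0,1]$ moves the remaining mass to the void action.

**Benchmark.** Let

$$\mathrm{OPT}_t=\max\Big\{\sum_{u\le\tau}f_u(\xi)\ :\ \tau\le t,\ \xi\in\Delta(A),\ \sum_{u\le\tau}c_{u,i}(\xi)\le B\ \ \forall i\Big\}.$$

Put $\mathrm{OPT}=\mathrm{OPT}_T$, attained at $(\xi^*,\tau^*)$. Scaling by $B/(B+x)$ repairs a budget violation of $x$ and loses at most $x/\rho$ reward. Hence $\mathrm{OPT}_t$ is continuous in the input. By the same scaling and the Azuma–Hoeffding inequality, stopping on realized costs as in Drago et al. changes the benchmark by $O(\rho^{-1}\sqrt{T\log(mT)})$.

**Predictions.** Before round 1, the algorithm receives one of $K$ possible predictions, which we count as $\log K$ bits. The algorithm may depend on $n$ and $T$, but in our bit counts $K$ may not. Being $\alpha$-competitive means having expected reward at least $\mathrm{OPT}/\alpha-o(T)$. The $o(T)$ term may depend on $n,m,\rho$, but not on the input.

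**Hedge.** For $N$ experts and losses in $[-\kappa,\kappa]$, Hedge with a fixed rate tuned for horizon $T$ has regret at most $\kappa\sqrt{2T\ln N}$ on every prefix [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Its weights are continuous in the past losses.

## 3 SHORT MIXTURES

Let $\Delta_d$ be the probability simplex in $\mathbb R^d$. Call a map $z:\Delta_d\to\mathbb R^d$ *admissible* if, for every $w$,

$$\langle w,z(w)\rangle\le0,\qquad \min_i z_i(w)\ge-1,\qquad \sum_i z_i(w)^4\le d .$$

Later, $z(w)$ will list the constraint violations of a learner facing prices $w$. We do not assume that $z$ is continuous.

**Lemma 3.1.** *For every $d$ and $\eta\in(0,1]$, there is a family of $2^{O(d/\eta^4)}$ finitely supported distributions on $\Delta_d$ with the following property. For every admissible $z$, some member $\mu$ satisfies $\mathbb E_{w\sim\mu}z_i(w)\le2\eta$ for all $i$. For $d=2$, a family of size $O(\eta^{-2})$ suffices.*

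*Proof.* Let $\delta=\eta/60$, and let $N$ be the least power of two with $N\ge240\sqrt d/\eta^2$. Given $z$, we construct $w(0),\dots,w(N-1)$ and take $\mu$ uniform on this sequence.

*Construction.* We maintain gaps $y_i(s)$ and integers $\hat h_i(s)$, starting from $y_i(0)=\eta$ and $\hat h_i(0)=0$. Set

$$w_i(s)\propto e^{-5\delta\hat h_i(s)},\qquad y_i(s+1)=y_i(s)+\frac{\eta-z_i(w(s))}N,\qquad h_i(s)=\frac1\delta\ln\frac{y_i(s)}\eta .$$

The integer $\hat h_i$ tracks $h_i$ lazily. A step $1\le s<N$ has *level* $j\ge1$ if it is an odd multiple of $N/2^j$. Step $0$ has level $0$. Put $\theta_j=2-2^{-j/4}\in[1,2)$.

At a step $s\ge1$ of level $j$, we *update* coordinate $i$ if $|h_i(s)-\hat h_i(s-1)|>\theta_j$. An update moves $\hat h_i$ by $2$ towards $h_i(s)$. Otherwise $\hat h_i$ is unchanged. These thresholds favor steps of low level, which are cheap to name.

*Correctness.* We prove three claims by induction on $s$:

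1. all gaps are positive;
2. $\Phi(s):=\sum_i y_i(s)^{-4}\le d\eta^{-4}$;
3. at a step of level $j$ we have $|h_i(s)-\hat h_i(s)|\le\theta_j$, and this difference is at most $1$ if $i$ was just updated.

They hold at $s=0$. Assume them at $s$, and abbreviate $w=w(s)$ and $z=z(w)$. Then $y_i(s)\ge\eta d^{-1/4}$ and $\|\eta\mathbf 1-z\|_4\le2d^{1/4}$. The relative change $x_i=(\eta-z_i)/(Ny_i(s))$ therefore satisfies $|x_i|\le2\sqrt d/(\eta N)\le\delta/2$. This gives claim 1 at $s+1$, as well as

$$|h_i(s+1)-h_i(s)|\le2|x_i|/\delta\le1. \tag{3.1}$$

Just before an update, the tracking error thus lies in $(1,3]$, which gives claim 3.

By the mean value theorem,

$$\Phi(s+1)-\Phi(s)=\frac4N\sum_i\tilde y_i^{-5}(z_i-\eta)$$

for some $\tilde y_i$ between $y_i(s)$ and $y_i(s+1)$. We have $|\delta^{-1}\ln(\tilde y_i/\eta)-\hat h_i(s)|\le3$. Hence $\tilde y_i^{-5}=Zw_i(1+e_i)$, with a common factor $Z>0$ and $|e_i|\le e^{15\delta}-1\le\eta/3$. The first two admissibility conditions imply $\sum_iw_i|z_i|\le2$, so

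$$\sum_iw_i(1+e_i)(z_i-\eta)\le-\eta+\frac\eta3(2+\eta)\le0 .$$

This proves claim 2. At the end, $0<y_i(N)=2\eta-\mathbb E_\mu z_i$, as required.

*Counting.* By (3.1) and Cauchy–Schwarz,

$$E:=N\sum_{s,i}\big(h_i(s+1)-h_i(s)\big)^2\le\frac4{\delta^2}\max_s\Big(\|\eta\mathbf 1-z(w(s))\|_4^2\,\Phi(s)^{1/2}\Big)\le\frac{16d}{\delta^2\eta^2}.$$

Suppose that $i$ is updated at a step $s$ of level $j$. Let $s'$ be its last update in $[s-N/2^j,\,s-1]$, or the left endpoint if there is none. That endpoint has level at most $j-1$. In both cases, $\hat h_i(s')=\hat h_i(s-1)$ and $|h_i(s')-\hat h_i(s')|\le\theta_{j-1}$. Therefore

$$|h_i(s)-h_i(s')|>\theta_j-\theta_{j-1}\ge2^{-j/4}/6 .$$

There are at most $N/2^j$ increments between $s'$ and $s$. By Cauchy–Schwarz, they contribute at least $2^{j/2}/36$ to $E$. Distinct updates of level $j$ use disjoint sets of increments. So there are at most $36E\,2^{-j/2}$ updates of level $j$, over all coordinates together.

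Now list the updates coordinate by coordinate. An update of level $j$ takes $O(j)$ bits: its level in unary, its position among the $2^{j-1}$ steps of that level, and its sign. Ending a coordinate's list takes $O(1)$ bits. The total length is

$$O\Big(d+E\sum_jj\,2^{-j/2}\Big)=O(d/\eta^4).$$

This string determines every $\hat h_i(s)$, and hence $\mu$, without reference to $z$.

*The case $d=2$.* Let $N=\lceil4/\eta\rceil$, $w^s=(1-s/N,s/N)$ and $D_s=z_2(w^s)-z_1(w^s)$. Note that $|z_i|\le2$. If $D_0\le0$, the point mass at $w^0$ works. If $D_N\ge0$, the point mass at $w^N$ works.

Otherwise $D_s\ge0\ge D_{s+1}$ for some $s$. Some mixture $\bar z$ of $z(w^s)$ and $z(w^{s+1})$ then has equal coordinates, whose common value is $\langle w^s,\bar z\rangle\le4/N$. Rounding the mixing weight to a multiple of $1/N$ adds at most $4/N$. There are $O(N^2)$ such distributions. $\square$

## 4 ALGORITHMS

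We first design a *fractional* algorithm with full feedback. It outputs a strategy $\xi_t$, earns $f_t(\xi_t)$, pays $c_t(\xi_t)$, and is never stopped. We call such an algorithm *regular* if, for every prediction, $\xi_t$ is a deterministic continuous function of the earlier rounds and no resource is consumed beyond $B+2$. Section 4.2 turns regular algorithms into BwK algorithms.

### 4.1 FULL-FEEDBACK ALGORITHM

Fix $\varepsilon\in(0,1/16]$ and integers $J\ge1$ and $k\in[m]$. Partition the resources into nonempty groups $G_1,\dots,G_k$ of size at most $q=\lceil m/k\rceil$. Put

$$D=10\varepsilon^{-2}\sqrt{T\ln(nT)},\qquad M=3\varepsilon^{-5/4},\qquad \Gamma=1+\frac1{J\rho}+\frac{\ln q}\varepsilon .$$

We assume that $T$ is large enough for $B\ge D$.

**The priced learner.** This subroutine starts after a round $t_0$. It has a target $v\ge\varepsilon D$ and prices $w=(w_0,\dots,w_k)\in\Delta_{k+1}$. Let $R_t$ be its reward up to round $t$ divided by $v$, and let $L_{t,i}$ be its consumption of resource $i$ divided by $B$. For $i\in G_g$, put $p_i=(w_g+\varepsilon/k)/|G_g|$. Define the potential

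$$P_t=e^{-\varepsilon R_t}+\sum_ip_ie^{\varepsilon L_{t,i}} .$$

The learner runs Hedge, with $\kappa=3/D$, on the losses

$$\ell_t(a)=-\frac\varepsilon v\,e^{-\varepsilon R_{t-1}}f_t(a)+\frac\varepsilon B\sum_ip_ie^{\varepsilon L_{t-1,i}}c_{t,i}(a).$$

Its experts are the $nT$ pairs $(a,\tau)$, where $(a,\tau)$ plays $a$ up to round $\tau$ and the void action afterwards. Denote the resulting strategies by $\xi^w_t$. We summarize the outcome by $\Lambda_0=1$ and

$$\Lambda_g=\frac1\varepsilon\ln\Big(\frac1{|G_g|}\sum_{i\in G_g}e^{\varepsilon L_{T,i}}\Big),\qquad \tilde R=\frac{1-e^{-\varepsilon R_T}}\varepsilon,\qquad Q=\frac{(1+\varepsilon)\tilde R+2\varepsilon}{1-\varepsilon}.$$

These quantities are nonnegative functions of $w$. They satisfy $\tilde R\le R_T$ and $Q\le2/\varepsilon$.

**Lemma 4.1.** *If $\xi^*$ earns at least $v$ in the rounds $t_0<t\le\tau^*$, then the map $z_g(w)=(\Lambda_g-Q)/M$, $g=0,\dots,k$, is admissible.*

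*Proof.* Let $p=\sum_ip_i=1-w_0+\varepsilon$, so that $P_{t_0}=1+p$. Each exponent in $P$ changes by at most $1/D$ per round. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$|\ell_t(a)|\le P_{t-1}/D,\qquad P_t-P_{t-1}\le\ell_t(\xi^w_t)+P_{t-1}/D^2 .$$

Suppose that $P\le3$ before round $t$. We have $3\sqrt{2T\ln(nT)}/D+3T/D^2\le\varepsilon^2$. So for any fixed mixture of experts, playing $\zeta_u$ in round $u$, the Hedge bound gives

$$P_t\le1+p+\sum_{t_0<u\le t}\ell_u(\zeta_u)+\varepsilon^2. \tag{4.1}$$

The void expert yields $P_t\le2+\varepsilon+\varepsilon^2\le3$. By induction, both $P_t\le3$ and (4.1) hold for all $t$.

Apply (4.1) at $t=T$ to $\xi^*$ stopped at $\tau^*$. This comparator earns at least $v$ and pays at most $B$ of each resource. Since $R_t$ and $L_{t,i}$ are nondecreasing, its total loss is at most $-\varepsilon e^{-\varepsilon R_T}+\varepsilon\sum_ip_ie^{\varepsilon L_{T,i}}$. Thus

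$$(1+\varepsilon)e^{-\varepsilon R_T}+(1-\varepsilon)\sum_{g\ge1}(w_g+\varepsilon/k)e^{\varepsilon\Lambda_g}\le1+p+\varepsilon^2 .$$

The sum is at least $p+\varepsilon\sum_{g\ge1}w_g\Lambda_g$, and $e^{-\varepsilon R_T}=1-\varepsilon\tilde R$. Substituting and dividing by $\varepsilon$ gives

$$w_0+(1-\varepsilon)\sum_{g\ge1}w_g\Lambda_g\le(1+\varepsilon)\tilde R+2\varepsilon .$$

Hence $\sum_{g\ge0}w_g\Lambda_g\le Q$, which is the first admissibility condition. The second follows from $Q\le2/\varepsilon\le M$.

For the third, $P_T\le3$ implies $\frac1k\sum_{g\ge1}e^{\varepsilon\Lambda_g}\le3/\varepsilon$. Since $x^4\le24e^x$ for $x\ge0$, the average of $\Lambda_g^4$ over $g=0,\dots,k$ is at most $72\varepsilon^{-5}$. The average of $(\Lambda_g-Q)^4\le\Lambda_g^4+Q^4$ is then at most $72\varepsilon^{-5}+16\varepsilon^{-4}\le M^4$. $\square$

It remains to supply the target $v$. Writing it down would take a number of bits that grows with $T$. Instead, the prediction names a short interval after which the scale of $\mathrm{OPT}$ can be read off the past. During that interval, the algorithm ignores costs.

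Let $t_j=\lfloor jT/J\rfloor$. Let $\mathcal M$ be the family of Lemma 3.1 for $d=k+1$ and $\eta=\varepsilon/(2M)$.

> **Algorithm 1: Mixture of priced learners**
>
> **Prediction:** $j\in[J]$, an integer $0\le\nu\le\varepsilon^{-2}$, a distribution $\mu\in\mathcal M$, and a multiple $\sigma\in[1,3/\varepsilon]$ of $\varepsilon$.
>
> 1. In rounds $t\le t_{j-1}$, let $\zeta_t$ be void.
> 2. In rounds $t_{j-1}<t\le t_j$, obtain $\zeta_t$ from a fresh copy of Hedge on the rewards alone.
> 3. After round $t_j$, set $W=\max\{\mathrm{OPT}_{t_j},D\}$ and $v=\nu\varepsilon W$.
> 4. In later rounds, let $\zeta_t$ be void if $\nu=0$. Otherwise, simulate the priced learner started after $t_j$ for each $w$ in the support of $\mu$, and let $\zeta_t=\sigma^{-1}\,\mathbb E_{w\sim\mu}\,\xi_t^w$.
> 5. In every round, output $\zeta_t/\Gamma$.

The prediction has $\log J+O(k/\varepsilon^9)$ bits. For $k=1$, it has $\log J+O(\log(1/\varepsilon))$ bits.

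**Lemma 4.2 (Consistency).** *On every input, some prediction makes Algorithm 1 earn at least $(1-8\varepsilon)\mathrm{OPT}/\Gamma-2D$ and consume at most $B+1$ of each resource.*

*Proof.* Let $j\ge1$ be the first index with $\mathrm{OPT}_{t_j}\ge\varepsilon\,\mathrm{OPT}$. Let $U$ and $V$ be the rewards of $\xi^*$, stopped at $\tau^*$, in $(t_{j-1},t_j]$ and in $(t_j,T]$. Its earlier reward is at most $\mathrm{OPT}_{t_{j-1}}\le\varepsilon\,\mathrm{OPT}$, so $U+V\ge(1-\varepsilon)\mathrm{OPT}$. Take $\nu=\lfloor V/(\varepsilon W)\rfloor\le\varepsilon^{-2}$. Then

$$V-\varepsilon\,\mathrm{OPT}-D\le v\le V .$$

In step 2, the strategies $\zeta_t$ earn at least $U-D$ and consume at most $T/J+1$ of each resource. We claim that in step 4 they earn at least $(1-6\varepsilon)v$ and consume at most $(1+\varepsilon^{-1}\ln q)B$. This is clear if $\nu=0$.

If $\nu\ge1$, Lemmas 4.1 and 3.1 give $\mu\in\mathcal M$ with $\mathbb E_\mu\Lambda_g\le\mathbb E_\mu Q+\varepsilon$ for all $g$. Choose a multiple $\sigma$ of $\varepsilon$ in $[\mathbb E_\mu Q+\varepsilon,\ \mathbb E_\mu Q+2\varepsilon]$. Then $\sigma\le3/\varepsilon$, and $\sigma\ge1$ because $\Lambda_0=1$.

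For $i\in G_g$ we have $L_{T,i}\le\Lambda_g+\varepsilon^{-1}\ln q$. Hence $\mathbb E_\mu L_{T,i}/\sigma\le1+\varepsilon^{-1}\ln q$. For the reward,

$$\mathbb E_\mu R_T\ge\frac{(1-\varepsilon)\mathbb E_\mu Q-2\varepsilon}{1+\varepsilon}\ge\frac{(1-\varepsilon)\sigma-4\varepsilon}{1+\varepsilon}\ge(1-6\varepsilon)\sigma .$$

This proves the claim.

In total, the strategies $\zeta_t$ consume at most $\Gamma B+1$ of each resource. They earn at least $U-D+(1-6\varepsilon)v\ge(1-8\varepsilon)\mathrm{OPT}-2D$. Dividing by $\Gamma\ge1$ completes the proof. $\square$

**Theorem 4.3.** *For every $\pi\in[0,1]$, there is a regular fractional algorithm with the same predictions as Algorithm 1 and the following guarantees on every input. Under every prediction it earns at least $(1-\pi)\rho\,\mathrm{OPT}-D$. Under some prediction it earns at least*

$$\Big(\frac{(1-8\varepsilon)\pi}\Gamma+(1-\pi)\rho\Big)\mathrm{OPT}-2D .$$

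*Proof.* Algorithm 1 is continuous in the input, because Hedge and $\mathrm{OPT}_{t_j}$ are. Multiply its output in each round by $\min\{1,B+2-X\}$, where $X$ is the largest amount of any resource consumed by the modified outputs so far. This preserves continuity and keeps consumption at most $B+2$. It has no effect under the prediction of Lemma 4.2.

Separately, run Hedge on the rewards and multiply its output by $\rho$. This consumes at most $B$ and earns at least $\rho\,\mathrm{OPT}-D$. Following Drago et al., mix the two algorithms with weights $\pi$ and $1-\pi$. $\square$

### 4.2 SAMPLING AND BANDIT FEEDBACK

The right prediction must not depend on the learner's random exploration. This is why we required continuity. We combine it with exploration in blocks, in the manner of Awerbuch and Kleinberg [2004].

**Lemma 4.4.** *A regular fractional algorithm yields a BwK algorithm with the same predictions, consistency and robustness, under either feedback model. The reward bounds hold with probability $1-o(1)$. Under full feedback, the additional loss is $O(\rho^{-1}\sqrt{T\log(mT)})$.*

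*Proof.* Under full feedback, sample from $(1-\lambda)\xi_t$, where $\lambda$ is a sufficiently large multiple of $\sqrt{T\log(mT)}/B$. By Hoeffding's inequality, with probability $1-1/T$ the budget is respected and the loss is $O(\lambda T)$.

Under bandit feedback, first fix an integer $H>3/\rho$. Form $H$ blocks of $\ell=\lfloor T/H\rfloor$ rounds, and play void in the leftover rounds. Averaging rewards and costs within blocks gives an input $\bar\gamma$ with horizon $H$ and budget $\rho H$. Rounding $\tau^*$ down to a block boundary and multiplying $\xi^*$ by $H\ell/T$ shows that

$$\ell\cdot\mathrm{OPT}(\bar\gamma)\ge\mathrm{OPT}(\gamma)-T/H-2H. \tag{4.2}$$

The right prediction for $\gamma$ will be the right prediction for $\bar\gamma$.

In each block, reserve $n$ disjoint uniformly random sets of $\lceil\sqrt\ell\rceil$ rounds, and play one action on each set. The observed averages form an input $\hat\gamma$ with horizon $H$. Run the fractional algorithm on $\hat\gamma$. In the other rounds of block $h$, sample from $(1-3/(\rho H))\,\xi_h(\hat\gamma)$, which depends only on earlier blocks.

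Let $T\to\infty$. Then $\hat\gamma-\bar\gamma\to0$ in probability, uniformly in $\gamma$. Each $\xi_h$ is uniformly continuous on the compact set of inputs with horizon $H$, so $\xi_h(\hat\gamma)-\xi_h(\bar\gamma)\to0$ in the same sense.

With probability $1-o(1)$, the realized rewards and costs are therefore within $o(T)$ of $\ell(1-3/(\rho H))$ times the fractional ones on $\bar\gamma$. Each resource is consumed by at most $\ell(\rho H-1)+o(T)<B$. By (4.2), the reward guarantees transfer with additive loss $e_HT+o(T)$, where $e_H\to0$ as $H\to\infty$. Letting $H$ grow sufficiently slowly with $T$ makes the whole loss $o(T)$. $\square$

*Proof of Theorem 1.1.* Apply Theorem 4.3 and Lemma 4.4 with accuracy $\varepsilon'=\varepsilon/16$, $k=m$ and $J=\lceil1/(\varepsilon'\rho)\rceil$. Then $\Gamma\le1+\varepsilon'$, and so $(1-8\varepsilon')/\Gamma\ge1-\varepsilon$. $\square$

*Proof of the upper bounds in Theorem 1.3.* Take $\pi=1$. For $\alpha\ge100$, choose $\varepsilon=1/16$, $J=\lceil8/(\rho\alpha)\rceil$ and $k=\lceil me^{-\alpha/64}\rceil$. Then $q\le2e^{\alpha/64}$, and the ratio is

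$$2\Gamma\le2+\alpha/4+32\ln2+\alpha/2\le\alpha .$$

For $2\le\alpha<100$, choose $\varepsilon=1/32$, $J=\lceil2/\rho\rceil$ and $k=m$, which gives ratio at most $2$. In both cases, $\log J+O(k)$ is within the claimed bound. The bound $O(m)$ for fixed $\rho$ and $\alpha>1$ follows from Theorem 1.1. $\square$

## 5 LOWER BOUNDS

### 5.1 ONE RESOURCE

We prove Theorem 1.2 together with the following lemma.

**Lemma 5.1.** *We have $b(\alpha)\ge\log(1/(\rho\alpha))$.*

*Proof of both statements.* Let $J=\lceil1/\rho\rceil$. Choose $p_1=\rho$ and $p_2,\dots,p_J\in(0,\rho]$ with $\sum_jp_j=1$, and fix $Z>1$. Phase $j$ lasts $\lfloor p_jT\rfloor$ rounds. During it, action $j$ has reward $Z^{j-J}$ and costs $1$ on the first resource. All other rewards and costs are zero. Let $\gamma^j$ be this input with everything after phase $j$ set to zero.

Let $x_j^sT$ be the expected number of plays of action $j$ in phase $j$ under prediction $s$. This number is the same on $\gamma^j,\dots,\gamma^J$. The budget on $\gamma^J$ gives

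$$\sum_jx_j^s\le\rho+o(1)\quad\text{for every }s. \tag{5.1}$$

On $\gamma^j$, the expected reward is at most $Z^{j-J}T(x_j^s+1/Z)$, whereas $\mathrm{OPT}\ge Z^{j-J}\lfloor p_jT\rfloor$. By consistency, for each $j$ some prediction $s$ has $x_j^s\ge p_j/\alpha-1/Z-o(1)$. Summing (5.1) over all $K$ predictions gives $K\rho\ge1/\alpha-J/Z$.

For Theorem 1.2, use the prediction $s$ that is right for $\gamma^1$. Robustness gives $x_j^s\ge p_j/\beta-1/Z-o(1)$ for every $j\ge2$. Then (5.1) yields $\rho/\alpha+(1-\rho)/\beta\le\rho+J/Z$. Both statements follow as $Z\to\infty$. $\square$

### 5.2 MANY RESOURCES

**The gadget.** Fix integers $r\ge2$ and $L,k\ge1$, and a set $S_0$ of $kr^L$ resources. A *chain* is a sequence $S_0\supset A_1\supset\dots\supset A_L$ with $|A_l|=kr^{L-l}$. The gadget has one action for each chain, and $L$ phases of $\ell\le B$ rounds each.

Draw a uniformly random chain $(S_1,\dots,S_L)$. In phase $l$, the action $(A_1,\dots,A_L)$ has reward $1$ and costs $1$ on each resource in $S_{l-1}\setminus A_l$. The action equal to the hidden chain charges each resource in at most one phase. It is therefore feasible and earns $L\ell$.

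**Lemma 5.2.** *Fix an algorithm, a prediction, $l_0\in\{0,\dots,L\}$ and $\delta>0$. Conditionally on the history up to the end of phase $l_0$, the number $N$ of plays of gadget actions in later phases satisfies*

$$\Pr\Big[N>\frac{(1+\delta)(B+1)}{1-1/r}\Big]\le e^{-k\delta^2}.$$

*Proof.* Condition also on the algorithm's random bits and on $S_0,\dots,S_{l_0}$. Let $y_l\in[0,1]^m$ be the consumption after phase $l$ divided by $B+1$, and let $y_l(S)$ be its average over a set $S$.

Every gadget action in phase $l$ charges at least a fraction $1-1/r$ of $S_{l-1}$. If $N_l$ such actions are played in that phase, then

$$y_l(S_l)-y_{l-1}(S_{l-1})\ge\frac{(1-1/r)N_l}{B+1}-X_l,\qquad X_l:=y_l(S_{l-1})-y_l(S_l).$$

Summing over $l>l_0$ gives $(1-1/r)N/(B+1)\le1+\sum_{l>l_0}X_l$.

The vector $y_l$ is determined by $S_0,\dots,S_{l-1}$. Given these sets, $S_l$ is a uniformly random subset of $S_{l-1}$ of the prescribed size. Hoeffding's [1963] bound for sampling without replacement gives

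$$\mathbb E[e^{\lambda X_l}\mid S_0,\dots,S_{l-1}]\le e^{\lambda^2/(8|S_l|)}.$$

Since $\sum_l1/|S_l|\le2/k$, we get $\mathbb E\,e^{\lambda\sum_{l>l_0}X_l}\le e^{\lambda^2/(4k)}$. Markov's inequality with $\lambda=2k\delta$ finishes the proof. $\square$

The right prediction depends on the hidden chain, so we must account for all predictions together. Suppose that, for every input, some prediction $s$ gives a quantity $Y^s$ expectation at least $a$ over the algorithm's randomness. Then, for every threshold $\theta$ and every distribution on inputs,

$$\sum_s\mathbb E\,(Y^s-\theta)^+\ge a-\theta. \tag{5.2}$$

**Lemma 5.3.** *Let $\eta=1/\alpha-\rho>0$ and $k=\lfloor m/\lceil8/\eta\rceil^{\lceil1/\rho\rceil}\rfloor$. Then $b(\alpha)\ge k\eta^2/64-\log(2/\eta)$.*

*Proof.* We may assume $k\ge1$. Use the gadget with $r=\lceil8/\eta\rceil$, $L=\lceil1/\rho\rceil$ and $\ell=T/L$, for $T$ divisible by $L$. Then $\mathrm{OPT}=T$.

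With $\delta=\eta/8$, the threshold in Lemma 5.2 is at most $\theta=(\rho+\eta/2)T+2$. Applying (5.2) to the reward gives $KTe^{-k\delta^2}\ge\eta T/2-o(T)$. $\square$

This proves $b(\alpha)=\Omega(m)$ for every fixed $\alpha<1/\rho$. All these inputs have optimal value $T$, stopping time $T$ and optimal dual prices $0$. The bound therefore persists if those three quantities are revealed for free.

It remains to show that the two costs in Theorem 1.3 add up.

*Proof of the displayed lower bound in Theorem 1.3.* Let $L=\lceil15\alpha\rceil\le16\alpha\le1/\rho$ and $x=m2^{-2L}\ge m2^{-32\alpha}$. If $x\le1$, Lemma 5.1 suffices. Otherwise, put

$$k=\lfloor(m-1)/2^L\rfloor\ge2^Lx-1\ge x+2\log L .$$

Concatenate $J=\lfloor1/(\rho L)\rfloor\ge1/(2\rho L)$ independent gadgets with $r=2$ and $\ell=\lfloor B\rfloor$. They share the set $S_0$ but have separate actions, which have zero reward and cost outside their own gadget. We make two changes:

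- Rewards in gadget $j$ are multiplied by $(4\alpha)^{j-J}$.
- During its own gadget, each action also costs $1/L$ on one additional resource.

Let $N_j^s$ count the plays of gadget $j$'s actions during that gadget, under prediction $s$. The additional resource enforces $\sum_jN_j^s\le L(B+1)$.

Consider the input with everything after gadget $j$ set to zero. Its optimum is at least $(4\alpha)^{j-J}L\ell$. The algorithm earns at most $(4\alpha)^{j-J}\big(N_j^s+L(B+1)/(4\alpha)\big)$. So for all hidden chains and every $j$, some prediction gives $N_j^s$ expectation at least $3LB/(4\alpha)-o(T)$. For large $T$ this is at least $10B$, and (5.2) yields

$$\sum_s\sum_j\mathbb E\,(N_j^s-7B)^+\ge3BJ. \tag{5.3}$$

Now fix $s$ and $j$. If $N_j^s\ge B$, let $l_0$ be the first phase at whose end the count has reached $B$. The count is then below $2B$. Hence $N_j^s>7B$ requires more than $5B\ge4(B+1)$ later plays. Applying Lemma 5.2 with $\delta=1$ for each value of $l_0$ gives

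$$\Pr[N_j^s>7B]\le e^{-k}\Pr[N_j^s\ge B].$$

On every run, at most $2L$ indices $j$ have $N_j^s\ge B$, and each $N_j^s$ is at most $LB$. The left side of (5.3) is therefore at most $2KL^2Be^{-k}$. It follows that $K\ge3e^k/(4\rho L^3)$, and so

$$\log K\ge\log\frac1{\rho\alpha}+k-2\log L-O(1)\ge\log\frac1{\rho\alpha}+x-O(1).\qquad\square$$

## 6 CONCLUSIONS

A time interval and a mixture of prices can replace the predicted strategy in adversarial BwK. We have determined the length of the best such prediction, up to constant factors in the target ratio and an additive constant.

Several quantitative questions remain. The constants in the two exponents of Theorem 1.3 differ, and we have not optimized the factor $\varepsilon^{-9}$. Our additive error is $\widetilde O(\sqrt T)$ under full feedback, but under bandit feedback we prove only $o(T)$. The inputs in Section 5.2 use exponentially many actions in $m$, so shorter predictions may suffice when $n$ is small. Finally, our right prediction is computed from the whole input, as the best fixed strategy is. We do not address how to learn it from past data.
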